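\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sD}{\mathcal D}
\newcommand{\sE}{\mathcal E}
\newcommand{\sM}{\mathcal M}

\title{The number and the complexity of square-root equilibria\\ in the spider stopping game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the $N$-player stopping game of Hobson and Liu, in which a spider Brownian motion drives linear payoffs. We take the rays to be equally likely, and consider subgame-perfect equilibria in square-root threshold strategies. Hobson and Liu proved that one exists whenever each player's ratio of losses to gains is at most one. We show what can happen arbitrarily close to this condition.

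We first treat identical players. For all sufficiently large $N$, the greatest possible number of square-root equilibria is exactly $2^N-N-1$. It is attained at every loss ratio in $(1,7/3)$ once the cost of stopping is small enough. We then allow the players to differ. For every $\varepsilon>0$ we construct games with loss ratios at most $1+\varepsilon$ which have exactly two square-root equilibria for each perfect matching of a given uniform hypergraph, and no others. In this class, deciding whether a square-root equilibrium exists is therefore strongly NP-hard, and counting such equilibria is \#P-hard.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how far two kinds of result on the spider stopping game can be extended: criteria for the existence of a threshold equilibrium, and bounds on the number of such equilibria.

The game is due to Hobson and Liu \cite{HL}, and is built on a stopping problem solved by Shepp \cite{Shepp} and by Ekstr\"om and Wanntorp \cite{EW}. A Brownian motion moves on $N$ rays with a common vertex, and each ray belongs to one player, who may end the game there. She then collects a reward and pays a stopping cost, while her opponents suffer losses. The payoffs respect Brownian scaling, so the natural strategies stop on boundaries $b_i\sqrt{1+t}$. We call a subgame-perfect Nash equilibrium of this form a square-root equilibrium.

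We work throughout with linear payoffs and equally likely rays. Let $\rho_i$ be the sum of the slopes of Player $i$'s losses, divided by the slope of her reward. Hobson and Liu show that a square-root equilibrium exists if every $\rho_i\le1$ \cite[Theorem 3.9]{HL}. For two identical players they show that at most three square-root equilibria are symmetric, and they give a numerical example with two \cite[Theorem 2.15]{HL}. Since each player's problem can be solved explicitly, one might hope for a small bound with $N$ players, and for an easily checked condition which is both necessary and sufficient for existence. Our examples show that the first hope fails, and that the second fails unless $\mathrm P=\mathrm{NP}$, as soon as the constant $1$ is increased.

Our first result is an example with a matching upper bound. Suppose that the players are identical, that $1<\rho_i<7/3$, and that the stopping cost is small enough. Then every set of two or more players is the set of those with the lowest threshold in some square-root equilibrium (Theorem~\ref{thm:lower}). This gives $2^N-N-1$ equilibria. For all sufficiently large $N$, no choice of the parameters gives identical players more square-root equilibria than this (Theorem~\ref{thm:upper}).

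Our second result concerns players who differ. For any $\varepsilon>0$, we encode a uniform hypergraph in a game with $\max_i\rho_i\le1+\varepsilon$, so that the square-root equilibria correspond two-to-one to the perfect matchings (Theorem~\ref{thm:matching}). Thus the existence question, whose answer is always yes for $\varepsilon=0$, is strongly NP-hard for every $\varepsilon>0$. Both results are about equilibria in square-root strategies, with arbitrary stopping times allowed as deviations. We make no claim about equilibria of other forms.

For two players and a linear diffusion, De Angelis et al.\ \cite{DFM} describe threshold equilibria by a system of equations, and Martyr and Moriarty \cite{MM} relate them to a deterministic game. Both papers give conditions for existence and uniqueness. With more players, Christensen and Oli\'u \cite{CO} construct symmetric randomised equilibria of preemption games, and Nutz et al.\ \cite{NST} study the multiple equilibria of a stopping game with mean field interaction. Equilibria indexed by groups of players are familiar from the volunteer's dilemma \cite{Diekmann}, where the members of the group randomise. Ours use pure strategies.

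Hardness results are known for stochastic games on finite graphs; see Ummels and Wojtczak \cite{UW}, Hansen and S{\o}lvsten \cite{HS}, and Brice et al.\ \cite{BHT}. Those reductions are free to design the transition graph, whereas our process is determined by $N$. The closest result is that of He et al.\ \cite{He}, who prove that the existence of a pure equilibrium in a Tullock contest is NP-complete. There, as here, each player must be assigned one of two responses so that the contributions add up to an aggregate. The device of solving for each player at a fixed value of the aggregate also comes from work on contests and other aggregative games; see Cornes and Hartley \cite{CH}. We know of no earlier hardness result for threshold equilibria of a Dynkin game driven by a diffusion.

The paper is organised in three further sections. Section 2 describes the game and reduces the equilibrium property to $N$ equations and $N$ inequalities. Section 3 finds the maximal number of equilibria in symmetric games. Section 4 constructs the asymmetric games and deduces the hardness results.

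\section{The $N$-player game with linear payoffs}

\subsection{Game formulation}

Let $(R,\Theta)$ be a spider Brownian motion with $N\ge2$ rays. Thus $R$ is a reflecting Brownian motion, and each of its excursions receives an independent label $\Theta$, uniform on the set of players. Put $Z_t=R_t/\sqrt{1+t}$.

Player $j$ may stop when the process is on ray $j$. If she ends the game at time $t$, the payoffs are
\[
\frac{Z_t-\alpha_j}{\sqrt{1+t}}\quad\text{to Player }j,\qquad\qquad
-\frac{\theta_{ij}Z_t}{\sqrt{1+t}}\quad\text{to Player }i\ne j .
\]
All payoffs are zero if nobody stops. The parameters $\alpha_j$ and $\theta_{ij}$ are strictly positive. The \emph{loss ratio} of Player $i$ is $\rho_i=\sum_{j\ne i}\theta_{ij}$. This is the game of \cite[Section 3.4]{HL} with $p_i=1/N$, $Q^i_i=1$ and $Q^i_j=-\theta_{ij}$, and the sufficient condition given there is $\max_i\rho_i\le1$.

\begin{definition}
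A vector $b\in(0,\infty)^N$ is a \emph{square-root equilibrium} if the following holds from every initial time $t$ and every initial state. For each $i$, the rule
\[
\tau_i=\inf\{s\ge t:\Theta_s=i,\ Z_s\ge b_i\}
\]
maximises Player $i$'s expected payoff over all her stopping times, given that each $j\ne i$ uses $\tau_j$.
\end{definition}

From now on, \emph{equilibrium} means square-root equilibrium.

\subsection{The optimal stopping problem for Player $i$}

For $z>0$ define
\[
\phi(z)=e^{z^2/2},\qquad y(z)=\int_0^ze^{-x^2/2}\,dx,\qquad \psi(z)=\phi(z)y(z),\qquad u(z)=\frac z{\psi(z)} .
\]
Then $\psi'=z\psi+1$ and $\psi''=(1+z^2)\psi+z$. The function $u$ is strictly decreasing, and $u(z)=1-z^2/3+O(z^4)$ near zero. For $\alpha>0$ put $h_\alpha(z)=1-z(z-\alpha)$ and
\[
a_\alpha(z)=\frac{z-\alpha}{\phi(z)}-y(z)h_\alpha(z),\qquad
c_\alpha(z)=a_\alpha(z)+\alpha=\int_0^z(2x-\alpha)y(x)\,dx .
\]
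Since $y(x)/x$ decreases, $c_\alpha(z)$ is at most a positive multiple of $\int_0^z(2x-\alpha)x\,dx$. Since $y$ increases, it is at least a positive multiple of $\int_0^z(2x-\alpha)\,dx$. Hence, for $z>0$,
\begin{equation}\label{eq:adm}
z\ge\alpha\ \Longrightarrow\ c_\alpha(z)\ge0\ \Longrightarrow\ z\ge\tfrac34\alpha .
\end{equation}
Finally, let
\begin{equation}\label{eq:K}
K_\alpha(z,S)=\frac{z-\alpha}{\psi(z)}-Sa_\alpha(z)=h_\alpha(z)-\Big(S-\frac1{y(z)}\Big)a_\alpha(z).
\end{equation}

The next proposition recasts the best-response analysis of \cite[Sections 2.5 and 3.2]{HL}, using the tangent-line description of optimal stopping in \cite{DK}. We include a proof because both directions are needed.

\begin{prop}\label{prop:eq}
Let $b\in(0,\infty)^N$ and $S=\sum_j1/y(b_j)$. Then $b$ is an equilibrium if and only if, for every $i$,
\begin{equation}\label{eq:main}
K_{\alpha_i}(b_i,S)=\sum_{j\ne i}\theta_{ij}u(b_j)\qquad\text{and}\qquad c_{\alpha_i}(b_i)\ge0 .
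\end{equation}
\end{prop}

\begin{proof}
Fix $i$ and write $\alpha=\alpha_i$, $g(z)=(z-\alpha)/\phi(z)$, $\sE=\sum_{j\ne i}1/y(b_j)$ and $\sD=\sum_{j\ne i}\theta_{ij}u(b_j)$.

If $f(z,j)=A\phi(z)+B_j\psi(z)$ with $\sum_jB_j=0$, then $(1+t)^{-1/2}f(Z_t,\Theta_t)$ is a local martingale \cite[Lemma 3.4]{HL}. Let Player $i$ use the threshold $x$, and choose the constants so that $f(x,i)=x-\alpha$ and $f(b_j,j)=-\theta_{ij}b_j$ for $j\neq i$. Until the game ends, the local martingale is bounded by a multiple of $(1+t)^{-1/2}$, so it equals her expected payoff. Dividing the matching conditions by $\psi$ and adding, we find that her payoff from the vertex at time zero is
\[
A(x)=\frac{g(x)-\sD y(x)}{1+\sE y(x)} .
\]
Put $A=A(b_i)$, $B=A\sE+\sD$ and $d(z)=A+By(z)-g(z)$. Then $d(b_i)=0$, and $A(x)\le A$ if and only if $d(x)\ge0$.

If $b_i$ is optimal, then $d\ge0$, and so $d'(b_i)=0$. As $g'=h_\alpha y'$, this gives $B=h_\alpha(b_i)$ and $A=a_\alpha(b_i)$. The equation in \eqref{eq:main} follows, and $c_\alpha(b_i)=d(0)\ge0$.

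Conversely, \eqref{eq:main} implies that $A=a_\alpha(b_i)$, $B=h_\alpha(b_i)$ and $d(0)\ge0$. Then
\[
d'(z)=(z-b_i)(z+b_i-\alpha)/\phi(z),
\]
so the minimum of $d$ on $[0,b_i]$ is at an endpoint, and $d\ge0$ there. Take $f$ as above with $x=b_i$, and redefine $f(z,i)=z-\alpha$ for $z>b_i$. On ray $i$ this function is $C^1$ and dominates $z-\alpha$. For $z>b_i$ it satisfies $f''-zf'-f=\alpha-2z<0$, by \eqref{eq:adm}. By It\^o's formula, $(1+t)^{-1/2}f(Z_t,\Theta_t)$ is a local supermartingale until an opponent stops. Up to that time it is bounded below by a constant multiple of $(1+t)^{-1/2}$. Optional stopping and Fatou's lemma show that no stopping time earns more than its initial value, which is the payoff of $\tau_i$. From a state in an opponent's stopping region the game ends at once, and there is nothing to prove.
\end{proof}

\section{The number of equilibria in symmetric games}

In this section $\alpha_i=\alpha$ and $\theta_{ij}=\theta$ for all $i\ne j$. The common loss ratio is $\rho=(N-1)\theta$.

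\subsection{An example with $2^N-N-1$ equilibria}

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $1<\rho<7/3$, and let $\alpha>0$ be sufficiently small, depending on $N$ and $\rho$. For every set $I$ of at least two players there is an equilibrium with $\{i:b_i=\min_jb_j\}=I$. In particular, the symmetric game has at least $2^N-N-1$ equilibria.
\end{theorem}

\begin{proof}
Let $k=|I|$, and suppose first that $k<N$. Set $b_i=\alpha\xi$ on $I$ and $b_i=\alpha^{1/3}\zeta$ off $I$. As $\alpha\to0$, locally uniformly in $\xi,\zeta>0$,
\[
\alpha S\to\frac k\xi,\qquad \frac{c_\alpha(\alpha\xi)}{\alpha^3}\to\frac23\xi^2\Big(\xi-\frac34\Big),\qquad \frac{c_\alpha(\alpha^{1/3}\zeta)}\alpha\to\frac23\zeta^3 .
\]
The two distinct equations in \eqref{eq:main} therefore converge to
\[
1+\frac{k-1}\xi-\rho=0,\qquad 1+\frac k\xi\Big(1-\frac23\zeta^3\Big)-\rho=0 .
\]
These have the solution $\xi=(k-1)/(\rho-1)>3/4$, $\zeta^3=3/(2k)$.

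Take a small rectangle about this point, sufficiently narrow in the $\xi$ direction. The first expression has strictly opposite signs on the two sides where $\xi$ is constant, and the second has strictly opposite signs on the other two. This persists for small $\alpha$. By Miranda's theorem \cite{Miranda}, a continuous map with this sign property has a zero in the rectangle. The inequalities in \eqref{eq:main} hold there by the limits above. For $k=N$ only the first equation is present, and the same argument applies.
\end{proof}

\subsection{The structure of asymmetric equilibria}

\begin{lemma}\label{lem:two}
An equilibrium of a symmetric game has at most two distinct thresholds.
\end{lemma}

\begin{proof}
Let $G(z)=K_\alpha(z,S)+\theta u(z)$. By \eqref{eq:main}, $G(b_i)=\theta\sum_ju(b_j)$ for every $i$. We have
\begin{equation}\label{eq:Gprime}
\frac{\psi^2}{\psi'}\,G'=\alpha-(1+\theta)\Big(z-\frac\psi{\psi'}\Big)-S(2z-\alpha)\,y\,\frac{\psi^2}{\psi'} .
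\end{equation}
The function $z-\psi/\psi'$ vanishes at zero and has derivative $\psi\psi''/\psi'^2>0$. The function $\psi^2/\psi'$ also increases, since
\[
2\psi'^2-\psi\psi''=(z^2-1)\psi^2+3z\psi+2>0 .
\]
(For $z<1$ use $\psi\le z\sqrt e$.) Hence the right side of \eqref{eq:Gprime} decreases strictly on $[\alpha/2,\infty)$, and $G$ takes each value at most twice there. All thresholds lie in this interval, by \eqref{eq:adm}.
\end{proof}

For the rest of this section $N\to\infty$. All $O(\cdot)$ and $o(\cdot)$ estimates are uniform in $\alpha$, in $\theta$, in the sizes of the groups and in the equilibrium.

Suppose that $k$ players use $z_1$ and $l=N-k$ players use $z_2\ne z_1$, where $1\le k\le l$. Time plays no further role, and we write $s=y(z_1)$ and $t=y(z_2)$. Put $m=\min(s,t)$, $M=\max(s,t)$ and
\[
S=\frac ks+\frac lt,\qquad T=\frac{k-1}s+\frac{l-1}t,\qquad P=\frac23(s^2+st+t^2)-\frac\alpha2(s+t).
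\]
Note that $(N-2)/M\le T\le(N-2)/m$.

\begin{lemma}\label{lem:apriori}
Every such equilibrium satisfies
\begin{equation}\label{eq:region}
M=o(1),\qquad \alpha\le\big(\tfrac43+o(1)\big)m,\qquad Sst(s^2+st+t^2)=O(\alpha),\qquad \rho=O(1+\alpha T).
\end{equation}
\end{lemma}

\begin{proof}
The proof does not use $k\le l$, so we may assume $z_1<z_2$. By Rolle's theorem, \eqref{eq:Gprime} vanishes at some $z\in(z_1,z_2)$, and there $2z-\alpha\ge\alpha/2$. Hence
\[
(y\psi^2/\psi')(z_1)\le2/S=O(1/N).
\]
Thus $z_1=o(1)$, and \eqref{eq:adm} gives the second estimate.

For $z\ge3\alpha/4$ we have $da_\alpha/dy=(2z-\alpha)\psi\ge\frac23y^2$. Since $G(z_1)=G(z_2)$ and $u$ decreases,
\[
\frac29S(t^3-s^3)\le S\big(a_\alpha(z_2)-a_\alpha(z_1)\big)\le\alpha\Big(\frac1{\psi(z_1)}-\frac1{\psi(z_2)}\Big).
\]
The right side is at most $\alpha S$, so $t=o(1)$. For small $t$ it is at most $2\alpha(1/s-1/t)$, which gives the third estimate. Finally, \eqref{eq:K} and \eqref{eq:main} give
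\[
\rho\,u(z_2)\le K_\alpha(z_1,S)\le h_\alpha(z_1)+\alpha(T+1/t)=O(1+\alpha T).\qedhere
\]
\end{proof}

At any point $(s,t)$ where \eqref{eq:region} holds we also have
\begin{equation}\label{eq:conseq}
M^3\le SmM^3=O(\alpha),\qquad \theta=O(1),\qquad P\ge\big(\tfrac23-o(1)\big)M^2 .
\end{equation}
Call a function $\eta(s,t)$ on such a region \emph{negligible} if it is $o(1)$ together with its first and second derivatives in $(\log s,\log t)$. When $k=1$ we require in addition that $s\,\partial_s\eta=O(s/t)$ for $s\le t$. Functions $1+\eta$ with $\eta$ negligible are closed under products and quotients.

\begin{lemma}\label{lem:reduced}
On any region where \eqref{eq:region} holds, there are negligible functions $\eta_1,\eta_2$ such that the equilibria in the region satisfy
\begin{equation}\label{eq:reduced}
\alpha T(1+\eta_1)=\rho-1,\qquad\qquad SstP\,(1+\eta_2)=\alpha .
\end{equation}
\end{lemma}

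\begin{proof}
Use $y$ as the variable near zero, and write
\[
u=1-v(y),\qquad \frac1\psi=\frac1y-w(y),\qquad c_\alpha=c(y)=\frac23y^3-\frac\alpha2y^2+O(y^5)+\alpha\,O(y^4).
\]
Here $v=O(y^2)$, $w=O(y)$ and the two remainders are fixed convergent power series. The equations in \eqref{eq:main} say that, for $y=s$ and for $y=t$,
\begin{equation}\label{eq:st}
\rho-1=\alpha S+\theta\big(kv(s)+lv(t)\big)-\frac\alpha y-(1+\theta)v(y)+\alpha w(y)-Sc(y).
\end{equation}

For a function $f$ put $\bar f=(t^3f(s)+s^3f(t))/(s^3+t^3)$. Averaging \eqref{eq:st} in this way gives the first equation of \eqref{eq:reduced}, with
\[
\alpha T\eta_1=\alpha\frac{s^2+t^2}{s^3+t^3}+\theta\big(kv(s)+lv(t)\big)-(1+\theta)\bar v+\alpha\bar w-S\bar c .
\]
In order, the five terms are
\[
O(\alpha/M),\quad O(\rho M^2),\quad O(M^2),\quad O(\alpha M),\quad O(Sm^3)=O(\alpha m^2/M^3).
\]
By \eqref{eq:region} and \eqref{eq:conseq} each is $O(\alpha/M+\alpha TM^2)$. Hence $\eta_1=O(1/N+M^2)$.

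Next put $f[s,t]=(f(t)-f(s))/(t-s)$. Subtracting the two cases of \eqref{eq:st} gives
\[
SstP\Big(1+\frac{c[s,t]-P}P+\frac{(1+\theta)v[s,t]}{SP}\Big)=\alpha\big(1+st\,w[s,t]\big),
\]
which defines $\eta_2$. The three correction terms are $O(M^2)$, $O(1/(SM))=O(1/N)$ and $O(M^2)$.

All these terms are built from monomials, convergent power series in $(s,t)$, and reciprocals of $S$, $T$, $P$ and $s^3+t^3$. Each of these four denominators bounds its own derivatives in $(\log s,\log t)$, up to a constant; for $P$ this uses \eqref{eq:conseq}. So the stated bounds also hold for the first and second derivatives.

Finally let $k=1$ and $s\le t$. Then $T$ does not depend on $s$. The two terms involving $S$ are $S\bar c/(\alpha T)$ and $(1+\theta)v[s,t]/(SP)$. These and their derivatives are $O(s/t)$, by the bounds above and $S\ge1/s$. In every other term, $s$ occurs only in power series and in the denominators $P$ and $s^3+t^3$, which have orders $t^2$ and $t^3$. Applying $s\,\partial_s$ therefore improves its bound by a factor $s/t$.
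\end{proof}

\subsection{The maximal number of equilibria}

\begin{prop}\label{prop:split}
Let $N$ be sufficiently large, and fix a partition of the players into two non-empty groups. At most two equilibria have one threshold on the first group and a different threshold on the second. If one group is a singleton, there is at most one.
\end{prop}

\begin{proof}
Let the groups have sizes $k\le l$. Put $k'=k-1$, $l'=l-1$, $r=t/s=e^x$ and $L=k'r+l'$. Then $t=L/T$ and $s=L/(rT)$. So $(\log T,x)$ are global coordinates, in which $\log s$ and $\log t$ have uniformly bounded first and second derivatives.

Take any finite non-empty collection of the equilibria in question, and let $J$ be the smallest interval containing their values of $x$. By \eqref{eq:reduced}, $\rho>1$, and they lie in a rectangle
\[
|\log(T/T_0)|\le\epsilon_N,\qquad x\in J,\qquad\text{where }T_0=(\rho-1)/\alpha,
\]
and $\epsilon_N\to0$. For fixed $T$, both $s$ and $t$ are monotone in $x$. Also $Sst(s^2+st+t^2)$ is convex in $x$, being a non-negative combination of powers of $r$. Hence \eqref{eq:region} holds on the whole rectangle. We let $\epsilon_N$ tend to zero slowly enough that $\eta_1=o(\epsilon_N)$. The first equation of \eqref{eq:reduced} then determines $\log T$ as a function of $x\in J$, whose first two derivatives are $o(1)$.

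We now eliminate $T$. Let $\gamma=\max\{0,N-2-\frac34(\rho-1)\}$ and $\beta=\frac43(N-2-\gamma)$. Since $\alpha T\le(\frac43+o(1))(N-2)$, we have $\beta=(1+o(1))(\rho-1)$. Let $\widetilde P$ be $P$ with $\alpha$ replaced by $\beta/T$. A calculation gives
\[
\widetilde P=\frac{2s^2W}{3L},\qquad\text{where } W=k'r^3+\gamma r^2+\gamma r+l' .
\]
As in \eqref{eq:conseq}, $\widetilde P\ge(\frac23-o(1))M^2$ on the rectangle, and therefore
\begin{equation}\label{eq:W}
W\ge\tfrac34L\max(1,r^2)\qquad(x\in J).
\end{equation}
By the first equation of \eqref{eq:reduced}, we may replace $P$ by $\widetilde P$ in the second, at the price of changing $\eta_2$ to another negligible function. Multiply the result by the cube of the first equation. We find that our equilibria solve
\begin{equation}\label{eq:Psi}
\Psi(x)\big(1+\eta(x)\big)=\alpha T_0^3,\qquad\text{where }\ \Psi=T^3Sst\widetilde P=\tfrac23\,r^{-3}L^2(kr+l)W .
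\end{equation}
Here $\eta$ is a negligible function evaluated along the curve $T=T(x)$, so $\eta,\eta',\eta''=o(1)$. The function $\Psi$ is a non-negative combination of the powers $e^{jx}$ with $-3\le j\le3$. In particular $|\Psi'|\le3\Psi$.

\smallskip\noindent Case 1: $k\ge2$. Suppose $k'r\ge l'$. Then $k'r\ge L/2$ and $kr\ge(kr+l)/3$, and \eqref{eq:W} gives $W-l'\ge W/3$. So
\[
\tfrac23\,r^{-3}(k'r)^2(kr)(W-l')\ge\Psi/36 .
\]
The left side is a part of the expansion of $\Psi$, and contains only positive powers of $r$. If instead $k'r\le l'$, the same reasoning gives $\frac23r^{-3}l'^2\,l\,(W-k'r^3)\ge\Psi/36$, and this part contains only negative powers. In both cases $\Psi''\ge\Psi/36$. Hence $\Psi(1+\eta)$ is strictly convex on $J$, and \eqref{eq:Psi} has at most two solutions.

\smallskip\noindent Case 2: $k=1$. Now $\Psi=\frac23l'^2(1+l/r)(\gamma+\gamma/r+l'/r^2)$, so
\[
(\log\Psi)'\le-\frac l{r+l}\le-\frac12\min\Big(1,\frac lr\Big).
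\]
At fixed $T$ we have $\partial_x=-s\,\partial_s$. For $r\ge1$, the extra condition in the definition of negligibility gives first $d\log T/dx=O(1/r)$, and then $\eta'=O(1/r)$. Since also $\eta'=o(1)$ and $l=N-1\to\infty$, the function $\Psi(1+\eta)$ is strictly decreasing on $J$. So \eqref{eq:Psi} has at most one solution.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $N_0$ such that, for $N\ge N_0$ and all $\alpha,\theta>0$, the symmetric game has at most $2^N-N-1$ square-root equilibria. Equality holds whenever $1<\rho<7/3$ and $\alpha$ is sufficiently small, depending on $N$ and $\rho$.
\end{theorem}

\begin{proof}
If all players use the threshold $z$, the equation in \eqref{eq:main} is $H(z)=0$, where
\[
H(z)=Nh_\alpha(z)\psi(z)-(N-1)(z-\alpha)-\rho z,\qquad H'(z)=N(\alpha-z)\psi''(z)-(\rho-1).
\]
The function $(\alpha-z)\psi''(z)$ has exactly one critical point in $(0,\infty)$; see the proof of \cite[Theorem 2.15]{HL}, where it is $S_\alpha/2$. So $H$ has at most three zeros. This proves the bound when there is no asymmetric equilibrium.

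Suppose that there is one. By Lemmas~\ref{lem:apriori} and~\ref{lem:reduced}, $\alpha=o(1)$ and
\[
\rho-1\ge(1-o(1))\,\alpha(N-2)/M>N\alpha .
\]
Since $N(\alpha-z)\psi''(z)\le N\alpha\psi''(\alpha)=o(N\alpha)$, the function $H$ is strictly decreasing, and at most one equilibrium is symmetric. There are $2^{N-1}-1$ partitions into two non-empty groups, of which $N$ contain a singleton. By Lemma~\ref{lem:two} and Proposition~\ref{prop:split}, the number of equilibria is at most
\[
1+N+2(2^{N-1}-1-N)=2^N-N-1 .
\]
Theorem~\ref{thm:lower} gives the case of equality.
\end{proof}

\begin{remark}
We have not computed $N_0$. The formula should not be expected to hold for $N=2$, where it gives one, while the numerical example in \cite{HL} has two symmetric equilibria.
\end{remark}

\section{Existence of equilibria in asymmetric games}

\subsection{A game built from a hypergraph}

Let $(V,E)$ be a hypergraph without isolated vertices, in which every edge has $d$ vertices and $|V|=dq$ for an integer $q$. A perfect matching is a set of $q$ disjoint edges. Write $d_v$ for the degree of $v$.

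Our game has a player for each edge, a player for each vertex, and four further players labelled $0,1,2,3$. Thus $N=|V|+|E|+4$. Players 0 and 1 prevent the aggregate $S$ from rising above a prescribed value, and Players 2 and 3 prevent it from falling below. At this value each edge player has a low and a high threshold available. The vertex players force the low edges to be disjoint, and the value of $S$ then forces their number to be $q$.

Let $\delta\le N^{-4}$ be the reciprocal of an integer. In this section, asymptotic notation refers to $\delta\to0$, uniformly in the hypergraph. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants. The letter $C$ denotes an absolute constant which may change from line to line. Set
\[
S^*=\delta^{-3},\qquad \alpha=2\delta^5,\qquad K(z)=K_\alpha(z,S^*),\qquad a=a_\alpha .
\]
Locally uniformly in $\zeta>0$, and with two derivatives in $\zeta$,
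\begin{equation}\label{eq:exp}
K(\delta\zeta)=1-\tfrac23\zeta^3+O(\delta^2),\qquad
K(\delta^2\zeta)=1+2\delta^2-\delta^3\Big(\frac2\zeta+\frac23\zeta^3+O(\delta)\Big).
\end{equation}
In particular, $K$ has a local maximum $\hat K$ at a point $\hat z\sim\delta^2$, near which $K''\asymp-\delta^{-1}$.

We first define \emph{reference parameters}. Every player except Player 1 has cost $\alpha$, and every $\theta_{ij}$ not specified below is zero.

\smallskip\noindent\emph{Player 0.} Let $b_0^*\sim(3/2)^{1/3}\delta$ be the zero of $K$ given by \eqref{eq:exp}. Put $u_0=u(b_0^*)$, so that $1-u_0\asymp\delta^2$. Note that $a(b_0^*)\sim\delta^3$.

\smallskip\noindent\emph{Players 2 and 3.} Let $\vartheta$ be the maximum of $K/u$ on $[\delta^2/2,2\delta^2]$, and set $\theta_{23}=\theta_{32}=\vartheta$. The maximum is attained at a point $b_2^*=b_3^*\sim\delta^2$, and $\vartheta-1\sim2\delta^2$.

\smallskip\noindent\emph{Edge players.} Let $z^-=\delta^2/2$, and let $z^+\asymp\delta^2$ be the solution of $K(z^+)=K(z^-)$ to the right of $\hat z$. Set $\theta_{e0}=K(z^\pm)/u_0$ for $e\in E$. We have
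\[
\Delta:=u(z^-)-u(z^+)\asymp\delta^4,\qquad \Lambda:=\frac1{y(z^-)}-\frac1{y(z^+)}\asymp\delta^{-2}.
\]

\smallskip\noindent\emph{Vertex players.} For $v\in e$ set $\theta_{ve}=\theta_v:=\hat K/(d_vu(z^+)+\frac32\Delta)$. If $n$ of the edges at $v$ use $z^-$ and the others use $z^+$, then the equation of Player $v$ at $S=S^*$ is
\begin{equation}\label{eq:vertex}
K(b_v)=\hat K-\theta_v\Delta\big(\tfrac32-n\big).
\end{equation}
For $n\ge2$ the right side exceeds $\hat K+\delta^5$. For $n\in\{0,1\}$ there are solutions $w^-_{v,n}<\hat z<w^+_{v,n}$ with $|w^\pm_{v,n}-\hat z|\asymp(\delta^5/d_v)^{1/2}$. Hence
\begin{equation}\label{eq:wsize}
\frac1{y(w^\pm_{v,n})}=\frac1{y(\hat z)}+O(\delta^{-3/2}).
\end{equation}

\smallskip\noindent\emph{Player 1.} Define $b_1^*$ by
\begin{equation}\label{eq:balance}
S^*=\sum_{i=0}^3\frac1{y(b_i^*)}+\frac{|E|}{y(z^+)}+q\Lambda+\sum_{v\in V}\frac1{y(w^+_{v,1})} .
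\end{equation}
The terms on the right other than $1/y(b_1^*)$ total $O(N\delta^{-2})$, so $b_1^*\sim\delta^3$. Choose $\alpha_1$ so that $K_1:=K_{\alpha_1}(\cdot,S^*)$ has a critical point at $b_1^*$. Explicitly,
\[
\alpha_1=\frac{2S^*zy-u'}{\psi'/\psi^2+S^*y}\bigg|_{z=b_1^*}\sim\frac83\delta^9 .
\]
Then $K_1(b_1^*)=1+O(\delta^6)$. Set $\theta_{10}=K_1(b_1^*)/u_0$.

\smallskip
There is an absolute constant $z_0>0$ such that
\begin{equation}\label{eq:concave}
K''\le-\tfrac12\ \text{ and }\ (K-\vartheta u)''\le-\tfrac12\ \text{ on }[\alpha/2,z_0],\qquad K_1''\le-\tfrac12\ \text{ on }[\alpha_1/2,z_0].
\end{equation}
Indeed, $K=u-\alpha/\psi-S^*a$, and for small $z\ge\alpha/2$ we have $-1\le u''\le-\frac12$, $(1/\psi)''\ge z^{-3}$ and $a''\ge z$. The same applies to $K_1$. For $K-\vartheta u$ we use $\vartheta-1=O(\delta^2)$ and $\alpha z^{-3}+S^*z\ge\delta^{-1}$. In particular, the maxima of these three functions on these intervals are $\hat K$, $0$ and $K_1(b_1^*)$.

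The \emph{actual game} is obtained in two steps. Let $\lambda=\delta^D$, where $D\ge10$ is a large absolute integer. First replace $\theta_{23}$ and $\theta_{32}$ by $\vartheta-\lambda^2$. Then change $\alpha_1$ and each $\theta_{ij}$ by at most $\lambda^4$, so that they become strictly positive integer multiples of $\lambda^4/2$. All loss ratios of this game are at most $1+O(\delta^2)$.

Below, $\alpha_1$ and $\theta_{ij}$ always denote the reference values. The constants $C$ will not depend on $D$. We take $D$ sufficiently large, and then $\delta$ sufficiently small.

\subsection{Equilibria and perfect matchings}

For a perfect matching $\sM$, define $b^*=b^*(\sM)$ as follows. The coordinates $b_0^*,\dots,b_3^*$ are as above, $b_e^*=z^-$ for $e\in\sM$, $b_e^*=z^+$ for $e\notin\sM$, and $b_v^*=w^+_{v,1}$. By \eqref{eq:balance}, this vector solves the reference equations with $S=S^*$.

\begin{lemma}\label{lem:local}
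For every equilibrium $b$ of the actual game there is a perfect matching $\sM$ such that
\begin{equation}\label{eq:near}
|S-S^*|\le\delta^{-C}\lambda^2,\qquad
|b_i-b_i^*(\sM)|\le\begin{cases}\delta^{-C}\lambda,& i\in\{1,2,3\},\\ \delta^{-C}\lambda^2,&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, we have $1\le S=O(N\delta^{-9})$ and $S-1/y(b_1)=O(N\delta^{-5})$. The right sides of the equations in \eqref{eq:main} are positive, so $Sa_{\alpha'}(b_i)\le1$, where $\alpha'$ is the actual cost of Player $i$. Thus all $b_i=O(1)$. It follows that $b$ satisfies the reference equations with errors $O(\lambda^2)$, and that $a_{\alpha_1}(b_1)\ge-2\alpha_1$.

\smallskip\noindent Step 1: $S\sim S^*$. The equation of Player 1 and the second form of \eqref{eq:K} give
\[
\theta_{10}u(b_0)\le1+\alpha_1^2+O(\alpha_1N\delta^{-5})+O(\lambda^2)=1+o(\delta^2).
\]
Since $\theta_{10}u_0=1+O(\delta^6)$, we obtain $u(b_0)\le u_0+o(\delta^2)$, and so $b_0\ge(1-o(1))b_0^*$. Now $Sa(b_0)\le1$ yields $S\le(1+o(1))S^*$.

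Adding the equations of Players 2 and 3 gives
\[
\sum_{i=2,3}\Big[(\vartheta-1)u(b_i)+\frac\alpha{\psi(b_i)}+Sc_\alpha(b_i)\Big]=2\alpha S+O(\lambda^2).
\]
Every term on the left is non-negative. Hence $c_\alpha(b_i)\le3\alpha$, and so $u(b_i)\sim1$, for $i=2,3$. The left side is then at least $(4-o(1))\delta^2$, while $2\alpha S^*=4\delta^2$. Therefore $S\sim S^*$.

The same identity now shows that $c_\alpha(b_i)=o(\alpha)$, that is $a(b_i)\sim-\alpha$, for $i=2,3$. Moreover, the inequalities $Sa_{\alpha'}(b_i)\le1$ give $b_0\sim b_0^*$ and $b_i=O(\delta)$ for all $i$. So \eqref{eq:concave} applies to every threshold.

\smallskip\noindent Step 2: a sharp bound on $S-S^*$. We use $K_\alpha(z,S)=K(z)-a(z)(S-S^*)$. For Players 2 and 3, \eqref{eq:concave} gives
\begin{equation}\label{eq:below}
\frac14\sum_{i=2,3}(b_i-b_i^*)^2\le\sum_{i=2,3}(\vartheta u-K)(b_i)=(2+o(1))\,\alpha\,(S-S^*)+O(\lambda^2).
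\end{equation}
For Player 0, $K(b_0)-K(b_0^*)=a(b_0)(S-S^*)+O(\lambda^2)$. Between $b_0$ and $b_0^*$ we have $K'\asymp-\delta^{-1}$ and $u'\asymp-\delta$. Hence $u(b_0)-u_0=\kappa(S-S^*)+O(\lambda^2)$ for some $\kappa\asymp\delta^5$. For Player 1 we then get
\begin{equation}\label{eq:above}
\frac14(b_1-b_1^*)^2\le K_1(b_1^*)-K_1(b_1)=-\big(\theta_{10}\kappa+a_{\alpha_1}(b_1)\big)(S-S^*)+O(\lambda^2).
\end{equation}
Since $\alpha_1=O(\delta^9)$, the factor $\theta_{10}\kappa+a_{\alpha_1}(b_1)$ lies between $\kappa/2$ and $1$. So \eqref{eq:below} bounds $S-S^*$ from below, and \eqref{eq:above} bounds it from above. Together they give $S-S^*=O(\delta^{-5}\lambda^2)$, and then \eqref{eq:near} for Players $0,1,2,3$.

\smallskip\noindent Step 3: the matching. For each edge we now have $K(b_e)=K(z^\pm)+O(\delta^{-C}\lambda^2)$. By \eqref{eq:concave}, $b_e$ is within $\delta^{-C}\lambda^2$ of $z^-$ or of $z^+$. Let $\sM$ be the set of edges near $z^-$, and let $n_v$ be the number of these containing $v$.

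Equation \eqref{eq:vertex} holds with $n=n_v$, up to an error $\delta^{-C}\lambda^2$. Hence $n_v\le1$, and $b_v$ is within $\delta^{-C}\lambda^2$ of some $w_v\in\{w^-_{v,n_v},w^+_{v,n_v}\}$. Subtracting \eqref{eq:balance} from $S=\sum_i1/y(b_i)$ gives
\[
(|\sM|-q)\Lambda+\sum_{v\in V}\Big(\frac1{y(w_v)}-\frac1{y(w^+_{v,1})}\Big)=O(\delta^{-C}\lambda).
\]
By \eqref{eq:wsize} the sum is $O(N\delta^{-3/2})=o(\Lambda)$, so $|\sM|=q$. Thus $\sM$ is a perfect matching, and every $n_v=1$. Each summand is now either zero or at least $\delta^C$. So all of them vanish, and $w_v=w^+_{v,1}$.
\end{proof}

\begin{lemma}\label{lem:count}
For every perfect matching $\sM$, exactly two equilibria of the actual game satisfy \eqref{eq:near}.
\end{lemma}

\begin{proof}
Treat $S$ as a further unknown, with the equation $S=\sum_i1/y(b_i)$. Substitute
\begin{gather*}
S=S^*+\lambda^2\sigma,\qquad b_1=b_1^*+\lambda\xi,\qquad b_i=b_i^*+\lambda^2x_i\quad(i\in\{0\}\cup E\cup V),\\
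b_2=b_2^*+\lambda\zeta+\lambda^2\omega,\qquad b_3=b_2^*+\lambda\zeta-\lambda^2\omega .
\end{gather*}
At an equilibrium satisfying \eqref{eq:near}, all the new unknowns are at most $\delta^{-C}$ in modulus. Only $\omega$ needs comment. Subtracting the equations of Players 2 and 3 shows that the values of $K+\vartheta u$ at $b_2$ and $b_3$ differ by $O(\delta^{-C}\lambda^2)$. The derivative of this function at $b_2^*$ is $2\vartheta u'(b_2^*)\asymp-\delta^2$, which gives the bound.

Replace the equations of Players 2 and 3 by their difference and their sum. Divide the equation for $S$ by $\lambda$, and all the others by $\lambda^2$. Call the resulting system $\Phi=0$. By Taylor's theorem, on any box of side a fixed power of $1/\delta$, the map $\Phi$ is within $\delta^{-C}\lambda$ in $C^1$ of the map $\Phi_0$ with components
\begin{gather*}
K'(b_i^*)x_i-a(b_i^*)\sigma-\sum_{j\in\{0\}\cup E}\theta_{ij}u'(b_j^*)x_j\qquad(i\in\{0\}\cup E\cup V),\\
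4\vartheta u'(b_2^*)\,\omega,\\
\tfrac12K_1''(b_1^*)\,\xi^2-a_{\alpha_1}(b_1^*)\sigma-\theta_{10}u'(b_0^*)x_0,\\
(K-\vartheta u)''(b_2^*)\,\zeta^2-2a(b_2^*)\sigma+2u(b_2^*),\\
(1/y)'(b_1^*)\,\xi+2(1/y)'(b_2^*)\,\zeta .
\end{gather*}
Here $\theta_{ii}=0$. The term $2u(b_2^*)$ comes from replacing $\vartheta$ by $\vartheta-\lambda^2$.

Consider the system $\Phi_0=0$. Its first line determines $x_0$, then the $x_e$, then the $x_v$, as linear functions of $\sigma$; in this line $|K'(b_i^*)|\ge\delta^C$. The second line gives $\omega=0$. With the signs found in Step 2 above, the last three lines become
\[
\sigma=-A_1\xi^2,\qquad A_2\zeta^2-A_3\sigma=1,\qquad \zeta=-A_4\xi,
\]
where $\delta^C\le A_j\le\delta^{-C}$. They reduce to $(A_2A_4^2+A_1A_3)\xi^2=1$. So $\Phi_0$ has exactly two zeros $X_\pm$, and they are at least $\delta^C$ apart.

The same elimination shows that the Jacobian matrices $J_\pm$ at these zeros satisfy $\|J_\pm^{-1}\|\le\delta^{-C}$. Carried out with errors, it shows that every zero of $\Phi$ in the box is within $\delta^{-C}\lambda$ of $X_+$ or $X_-$. For large $D$, the map $X\mapsto X-J_\pm^{-1}\Phi(X)$ is a contraction of the ball of radius $\sqrt\lambda$ about $X_\pm$. Hence $\Phi$ has exactly two zeros in the box.

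At both zeros every threshold exceeds the cost of its player. By \eqref{eq:adm} and Proposition~\ref{prop:eq}, both are equilibria.
\end{proof}

\begin{theorem}\label{thm:matching}
Let $\varepsilon\in(0,1)$ be rational, and let $(V,E)$ be a $d$-uniform hypergraph without isolated vertices, with $d$ dividing $|V|$. Put $N=|V|+|E|+4$. In time polynomial in $N/\varepsilon$ and the length of the input, one can construct an $N$-player game with linear payoffs and equally likely rays such that:
\begin{enumerate}
\item[(i)] every loss ratio is at most $1+\varepsilon$, and every stopping cost is at most $\varepsilon$;
\item[(ii)] the parameters are positive rationals with a common denominator bounded by a polynomial in $N/\varepsilon$;
\item[(iii)] the number of square-root equilibria is exactly twice the number of perfect matchings of $(V,E)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the actual game with $1/\delta=\lceil C_0N^4/\varepsilon\rceil$, where $C_0$ is a large absolute constant. Then (i) holds, and (ii) holds with the denominator $2\delta^{-4D}$. Different perfect matchings give disjoint neighbourhoods \eqref{eq:near}, so Lemmas~\ref{lem:local} and~\ref{lem:count} give (iii).

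It remains to compute the reference parameters to within $\lambda^4/4$. They are explicit functions of $b_0^*$, $b_2^*$, $\hat z$, $z^+$, the $w^+_{v,1}$ and $b_1^*$, with derivatives at most $\delta^{-C}$. Each of these numbers is the root of a function which is monotone on a known interval, and whose derivative near the root is at least $\delta^C$ in modulus. For $b_2^*$ this function is $K'u-Ku'$. All the functions can be evaluated from the power series of $\phi$ and $y$. Bisection therefore reaches the required accuracy in polynomial time.
\end{proof}

\begin{corollary}
Fix $\varepsilon>0$, and consider games with rational linear payoffs, equally likely rays and $\max_i\rho_i\le1+\varepsilon$, the number of players being part of the input. Deciding whether a square-root equilibrium exists is NP-hard, and counting the square-root equilibria is \#P-hard. Both statements remain true when the parameters are written in unary.
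\end{corollary}

\begin{proof}
Deciding whether a 3-uniform hypergraph has a perfect matching is NP-complete \cite{Karp}, and counting the perfect matchings of a bipartite graph is \#P-complete \cite{Valiant}. An instance with an isolated vertex, or with $|V|$ not divisible by $d$, has no perfect matching. To every other instance we apply Theorem~\ref{thm:matching}.
\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, it follows that every sufficient condition for the existence of a square-root equilibrium which can be tested in polynomial time is incomplete. For each $\varepsilon>0$ it must miss some game which has such an equilibrium and satisfies $\max_i\rho_i\le1+\varepsilon$.
\end{remark}

\end{document}
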